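# Liquid democracy under arbitrary vote correlation

Claude

*Autonomous unpublished manuscript*

### On average competence, conformity and unlabelled ballots

**Abstract.** When votes are correlated, delegating to a voter who is more competent on average can make the collective decision worse. The mechanisms proposed in response assume a finite common signal and compare voters separately in each of its states. Even then, their do-no-harm guarantees rest on further hypotheses.

We show that safe delegation requires neither a signal model nor statewise comparisons. It suffices to know the average competences, to inverse-polynomial accuracy, and to observe ballots on issues drawn from the same distribution. The correct answers on those issues are never revealed. In our first mechanism, voters re-delegate one at a time according to *competence minus conformity*, a score computed from public tallies. The mechanism satisfies do-no-harm on all directed graphs under all joint distributions of votes, and it has positive gain. Now suppose that some delegation with polynomially sublinear weights and logarithmic chains improves every state of a common signal by a constant. Then the outcome is asymptotically Pareto optimal against such delegations. A variant yields a jury theorem for equally competent, arbitrarily correlated voters and uses no competence information.

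We also give a centralised mechanism that uses a constant number of ballots. Up to an additive $\varepsilon$, it matches direct voting, and it trails the best bounded-weight delegation with margin $\varepsilon$ by at most twice a quantity that we call the blind mass. The factor two is optimal. For a finite signal and i.i.d. competence vectors of full support, ordinary approval labels on average competence make the blind mass arbitrarily small.

## 1 Introduction

In liquid democracy a voter may hand her vote to someone she knows, who may hand it on again. The epistemic theory asks whether this helps an electorate to find the correct one of two alternatives. It has met two obstacles. The first is concentration of weight: Kahng, Mackenzie and Procaccia [KMP21] proved that no local mechanism achieves both do-no-harm and positive gain on all graphs. The second is correlation: Gilbert, Schmid, Schnell, Svoboda and Yeo [GSS+26] showed that a single binary public signal can make delegation by average competence harmful.

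The remedy in [GSS+26] replaces each average by a vector of competences, one per signal state, and assumes an oracle that compares neighbours in every state. Such an oracle is demanding. It presupposes a list of the common causes that move the electorate, and it must say who is right under each of them. That paper leaves open how its labels could be learned, how weights can be controlled on general graphs, and what can be done under arbitrary dependence.

One kind of information about correlation is easy to obtain. A record of past votes shows who agrees with whom, even if nobody ever learns who was right. This suggests the following question.

*Do average competences, together with ballots whose correct answers are unknown, suffice to delegate safely and usefully on every graph and under every correlation?*

There are three difficulties. The probability of a correct decision is in general not determined by this information, so a mechanism cannot simply evaluate a proposal. Safety is a joint property of many delegations and cannot be checked edge by edge. Finally, a voter who changes her delegate moves every vote that she holds, so the feasible weight vectors do not form a convex set.

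### 1.1 Our contribution

**Competence minus conformity.** The *swing* of a delegation is the amount by which it moves the tally away from the direct tally. A voter's *conformity* is her expected agreement with the direction of the swing, and it can be measured without ground truth. It tends to be high for a member of a correlated bloc that has gained weight, and also for a single voter who has gained much weight. One statistic therefore responds to both obstacles.

Our main result, Theorem 1, analyses voters who re-delegate according to competence minus conformity. On every graph and under every joint distribution, the probability that the mechanism overturns a correct direct decision tends to zero. This implies statewise do-no-harm for every state whose prior is bounded below, although the mechanism is never told about any states. If votes are conditionally independent and competences are bounded away from $0$ and $1$, then for suitable parameters every intermediate graph is safe as well. Proposition 1 shows that neither averages nor ballots can be dropped.

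**Statewise efficiency.** Fix $c\in(0,1)$ and compare with delegations of weight at most $n^{1-c}/\ln^4 n$ and chain length at most $\ln n$. On graphs of bounded in-degree, these include all outputs of the three mechanisms of [GSS+26]. Suppose that one such delegation improves every state by a constant. Then in a state of prior $\pi_b$ our mechanism asymptotically obtains at least a $\pi_b$ fraction of that improvement. Moreover, no such delegation beats it by a constant in all states (Corollary 1).

**A jury theorem without independence.** Suppose that all voters have the same average competence, so that the scalar theory sees no reason to delegate. Let voters delegate towards those who are most often outvoted. If some delegation with weights at most $n/\ln^5 n$ and chains at most $\ln n$ is correct by a constant margin with probability tending to one, then this process is correct with probability tending to one (Theorem 2).

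**Near-optimal delegation from coarse labels.** Our last mechanism is centralised and accepts any linear constraints on the average competences. The *blind mass* is the largest probability with which the truth could be reversed without noticeably violating those constraints. Up to $\varepsilon$, the mechanism does no harm and loses at most twice the blind mass against the best bounded-weight delegation with margin $\varepsilon$ (Theorem 3). The factor two cannot be reduced (Proposition 3). For i.i.d. competence vectors of full support over a finite signal, the approval labels of [KMP21] are enough to make this loss arbitrarily small on every graph (Corollary 3).

| Mechanism | Information besides ballots | Guarantee | Cost |
|---|---|---|---|
| Conformity (Alg. 2) | Accurate averages | Do-no-harm for all distributions; statewise efficiency | $O(n\ln^3 n)$ sequential moves; public tallies |
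| Outvoted (Thm. 2) | None, if averages are equal | Correct whenever a dispersed delegation is correct with margin | No general do-no-harm claim |
| Certified gain (Alg. 3) | Linear constraints on averages | Harm at most $\varepsilon$; near-optimal up to twice the blind mass | Centralised; bounded-weight benchmark with margin |

None of these mechanisms is local in the sense of [KMP21], so their impossibility theorem is not contradicted. In the first two, voters choose among their neighbours, but the labels depend on tallies of the whole electorate.

### 1.2 Related work

**Algorithmic liquid democracy.** For independent votes, Kahng et al. [KMP21] complement their impossibility with a centralised mechanism that caps weights. Berinsky et al. [BHH+21] obtain positive results in random delegation models, and Chatterjee et al. [CGS+25] obtain them on restricted graph classes. Caragiannis and Micha [CM19] show that optimal delegation is hard to approximate. Their benchmark, unlike ours, has neither a margin nor a weight bound. Strnad [Str25] discusses dependent competences in decentralised governance. Our starting point is [GSS+26], whose timeline and desiderata we use. We know of no earlier delegation mechanism with do-no-harm and positive gain under arbitrary dependence.

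**Correlated juries.** Ladha [Lad92] and Pivato [Piv17] bound the error of a given rule when covariances are small. Häggström, Kalai and Mossel [HKM06] show that a given weighted majority aggregates well when individual votes are weakly correlated with the outcome. Conformity is a relative of their notion of effect, and we use it to choose the weights. Mann and Helbing [MH17] promote diversity by rewarding correct minorities, which requires the truth to be revealed.

**Aggregation with unlabelled data.** The principle that individual accuracies and unlabelled votes carry much of the information about the truth is due to others. It goes back to Chow [Cho61]. Balsubramani and Freund [BF15] derive the minimax way to combine classifiers from exactly this information, and their work is the closest to ours in method. Patrini et al. [PNNC16] show that any loss with a linear odd part can be evaluated from it, and our potential is such a loss. Maximising the worst-case gain over a baseline appears in [LZ15], and general constraints on unknown labels appear in [MCS+21]. These papers choose weights freely. Our contribution is to reach the weights by transitive delegation on an arbitrary graph, and to prove safety and statewise efficiency for the result.

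**Other borrowed tools.** Termination is a potential-game argument [MS96]. Our efficiency guarantee is the first-order condition of Nash bargaining [Nas50], also known as proportional fairness [KMT98]. Enumeration against a benchmark with margin is familiar from the learning of halfspaces [BS00].

## 2 Model

### 2.1 Delegated voting with arbitrary correlation

**Voters and votes.** An *instance* is a triple $G=(V,E,\mu)$. Here $(V,E)$ is a directed awareness graph on $V=\{1,\dots,n\}$, and $\mu$ is an arbitrary distribution on $\{-1,1\}^n$. After delegation is fixed, a vector $Y\sim\mu$ is drawn, and $Y_i=1$ means that voter $i$ is correct. Her average competence is $\bar p_i=\mathbb P(Y_i=1)$. We work with the rescaled value
$$y_i=\mathbb E Y_i=2\bar p_i-1.$$

A *common-signal instance* has a random variable $s$, with any range, given which the $Y_i$ are independent. It is *$\beta$-noisy* if all the probabilities $\mathbb P(Y_i=1\mid s)$ lie in $[\beta,1-\beta]$. The scalar model has one state, and the model of [GSS+26] has two.

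**Delegation.** A *delegation graph* $H$ is an acyclic spanning subgraph of $(V,E)$ with out-degrees at most one. The chain of voter $i$ has $d_i$ edges and ends at a sink $\tau(i)$. The *load* $a_i$ is the number of chains that contain $i$, including her own. Hence
$$\sum_i a_i=n+\sum_i d_i.$$
The *weight* $w_i$ equals $a_i$ for a sink and $0$ otherwise, and $W_2(H)=\sum_i w_i^2$. Direct voting is the edgeless graph $D$.

**Definition 1 (Margin and swing).** The margin and the swing of $H$ are
$$S_H=\frac1n\sum_i w_iY_i,\qquad Z_H=S_H-S_D.$$
The decision is correct when $S_H\ge0$, and $P_H=\mathbb P(S_H\ge 0)$. In a common-signal instance, the *statewise improvement* is $z_H(s)=\mathbb E[Z_H\mid s]$.

Thus $z_H(s)$ is twice the increase in mean competence in state $s$.

**Ballots.** A *ballot* records every voter's opinion on one past issue. It is a vector $B=TY'$, where $Y'$ is an independent sample from $\mu$ and $T\in\{-1,1\}$ is the unknown correct answer. Our positive results allow arbitrary signs $T$. Our negative results hold even for independent uniform signs.

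A function $f$ is *even* if $f(-Y)=f(Y)$. Since then $f(B)=f(Y')$, the expectation of an even function can be estimated from ballots.

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Mechanisms know $n$.

### 2.2 Delegation desiderata

Let $P_M(G)$ be the success probability of a mechanism $M$, averaged over its output, and let $\operatorname{gain}(M,G)=P_M(G)-P_D(G)$.

**Do-no-harm (DNH).** The mechanism satisfies DNH if $\liminf_{n\to\infty}\inf_G\operatorname{gain}(M,G)\ge0$, where $G$ ranges over all instances with $n$ voters.

In Section 3 we control the stronger quantity
$$\operatorname{harm}(H)=\mathbb P(S_D\ge0>S_H).$$
Conditional on any event of probability $\pi$, the gain is at least $-\operatorname{harm}(H)/\pi$. Vanishing harm therefore gives both DNH and the statewise DNH of [GSS+26], for all states whose prior is bounded below.

**Positive gain (PG).** The mechanism satisfies PG if there is a constant $\gamma>0$ such that, for every large $n$, some instance with $n$ voters has gain at least $\gamma$.

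## 3 Delegation by local moves

### 3.1 Why neither averages nor ballots suffice alone

Let $G_n$ consist of $\lfloor n/2\rfloor$ disjoint edges and independent voters. Tails have mean $y_i=-0.1$, heads have mean $0.05$, and a leftover voter has mean $0$. Direct voting succeeds with probability $o(1)$. If all tails delegate, the success probability is $1-o(1)$.

**Proposition 1 (Both inputs are needed).** *Let $M$ be a possibly centralised mechanism that satisfies DNH.*

*(a) If $M$ sees only the graph and ballots, it does not satisfy PG.*

*(b) If $M$ sees only the graph and the exact vector $y$, then $\operatorname{gain}(M,G_n)\to0$.*

*Proof.* (a) Replacing $Y$ by $-Y$ preserves the distribution of ballots. For odd $n$ there are no ties, so the replacement negates the gain.

(b) Let $G'_n$ have the same graph and a binary signal. Its conditional mean vector is $-y$ with probability $3/4$ and $7y$ with probability $1/4$. The averages equal $y$, so $M$ behaves identically on $G_n$ and $G_n'$.

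Fix an output $H$. Let $A$ and $A'$ be its success probabilities for independent votes with means $y$ and $7y$. Passing from $y$ to $7y$ multiplies the mean of $S_H$ by seven and reduces its variance. Apply the Berry–Esseen theorem, uniformly in $H$. If the mean is negative, then $A'\le A+o(1)$. Otherwise $A\ge 1/2-o(1)$. In both cases $A'\le2A+o(1)$.

The gain on $G_n$ is $A+o(1)$, and the gain on $G'_n$ is
$$-\tfrac34A+\tfrac14A'+o(1)\le-\tfrac14A+o(1).$$
So DNH forces $\mathbb E A\to0$. ∎

### 3.2 A re-delegation process

All our mechanisms use one process. It takes a *toll* $\xi>0$ and, for every delegation graph $H$, *scores* $r_j=r_j(H)$ for all voters and an *inertia* $\kappa=\kappa(H)\ge0$.

The *value* of voter $i$ is $q_i=r_{\tau(i)}-\xi d_i$. She has the option of voting herself, which is worth $r_i$, and of delegating to any out-neighbour $j$, which is worth $q_j-\xi$. The *advantage* of an option is its worth minus $q_i+\kappa a_i$. A voter who holds many votes thus needs a stronger reason to move.

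Each option carries a one-bit label. It must be labelled *favoured* if its advantage exceeds $2\xi$, and it must not be if its advantage is below $\xi$. In between, the label is arbitrary.

> **Algorithm 1: Re-delegation**
>
> 1. Start from $H=D$.
> 2. While some voter has a favoured option, let any one such voter switch to it, and recompute the labels.
> 3. Return $H$.

Call a function $F$ of the weight vector *compatible* if the following holds for every $H$. Whenever $w'$ arises from $w$ by moving weight $a\le w_l$ from a sink $l$ to another voter $k$,
$$F(w')-F(w)\ge\frac an\,(r_k-r_l-\kappa a).\tag{1}$$
We write $F(H)$ for $F(w)$.

**Lemma 1 (Termination and stability).** *Let $F$ be compatible, and suppose that $F(H)-F(D)\le\Lambda$ for all delegation graphs $H$.*

*(a) Algorithm 1 never creates a cycle and stops within $n\Lambda/\xi$ moves. Every graph that it visits satisfies $F(H)-\frac\xi n\sum_i d_i\ge F(D)$.*

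*(b) Let $H$ be the final graph. Let $H^*$ be any delegation graph with weights $w_j^*\le W$ and chains of at most $L$ edges. Then*
$$\frac1n\sum_j(w^*_j-w_j)\,r_j(H)\le3\xi(L+1)+\kappa(H)\,W\Bigl(1+\frac\Lambda\xi\Bigr).$$

*Proof.* (a) If the chain of $j$ contains $i$, then $q_j\le q_i$, so delegating to $j$ has negative advantage for $i$. Hence no cycle forms.

A move by $i$ takes $a_i$ votes from $l=\tau(i)$ to a new sink $k$. It changes each of their chain lengths by the same amount $\Delta$. The advantage of the move is
$$r_k-r_l-\xi\Delta-\kappa a_i\ge\xi.$$
Inequality (1) also holds when $k=l$. So $F(H)-\frac\xi n\sum_i d_i$ increases by at least $a_i\xi/n\ge\xi/n$. This quantity starts at $F(D)$ and never exceeds $F(D)+\Lambda$.

(b) In the final graph no advantage exceeds $2\xi$. Thus, for every voter $i$ and every edge $(i,j)\in E$,
$$r_i\le q_i+2\xi+\kappa a_i,\qquad q_j\le q_i+3\xi+\kappa a_i.$$
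Let $i=i_0,\dots,i_m$ be the chain of $i$ in $H^*$. Add the second inequality along its edges and the first at $i_m$, and use $q_i\le r_{\tau(i)}$. This gives
$$r_{i_m}-r_{\tau(i)}\le3\xi(L+1)+\kappa\sum_{t=0}^m a_{i_t}.$$
Now average over $i$. Each voter lies on at most $W$ chains of $H^*$, and (a) gives $\sum_j a_j\le n(1+\Lambda/\xi)$. ∎

### 3.3 The conformity mechanism

Fix a smoothing parameter $\sigma\in(0,1]$ and let
$$g(z)=\frac z{|z|+\sigma},$$
a smoothed sign function.

**Definition 2 (Conformity).** The conformity of voter $j$ under $H$ is $\operatorname{conf}_j=\mathbb E[Y_j\,g(Z_H)]$. The scores and the inertia are
$$r_j=y_j-\operatorname{conf}_j-\frac{w_j}n,\qquad \kappa=\frac1n\Bigl(1+4\,\mathbb E\frac1{|Z_H|+\sigma}\Bigr).\tag{2}$$

Both expectations are of even functions. At the start $Z_H=0$ and all conformities vanish, so the first move follows average competence. Conformity then corrects this ranking as the swing grows.

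> **Algorithm 2: Delegation by competence minus conformity**
>
> *Parameter:* $c\in(0,1)$. Set $\sigma=n^{-c}$ and $\xi=\sigma/\ln^2n$.
>
> 1. Run Algorithm 1 with (2), and let $H$ be the result.
> 2. *Final check.* If $\mathbb P(|Z_H|\le\sqrt\sigma)\le\sigma^{1/3}$, output $H$. Otherwise output $D$.

The final check also involves only an even function.

For the analysis, put $\psi=1-g$ and
$$U(z)=\int_0^z\psi(x)\,dx=\sigma\ln\Bigl(1+\frac{|z|}\sigma\Bigr)-2z^-.$$
The function $U$ has three properties that we need together. Its odd part is linear, which makes ground truth unnecessary. It falls steeply for negative swings, which gives safety. It is logarithmic for positive swings, which gives efficiency.

We have $\psi(z)=\sigma/(z+\sigma)$ for $z\ge0$, and $1<\psi(z)<2$ for $z<0$. Hence, for $|z|\le2$,
$$z\psi(z)\le\sigma,\qquad \frac{\psi(z)}\sigma\ge\frac1{z^++\sigma}\ge\frac1{|z|+\sigma}\ge\frac13.\tag{3}$$

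**Lemma 2 (Potential).** *The function $F(H)=\mathbb E\,U(Z_H)-W_2(H)/(2n^2)$ is compatible with (2).*

*Proof.* For all real $z$ and $x$,
$$g(z+x)-g(z)=\frac x{|z|+\sigma}+g(z+x)\,\frac{|z|-|z+x|}{|z|+\sigma}.$$
So $|\psi(z+x)-\psi(z)|\le2|x|/(|z|+\sigma)$. Integrating,
$$U(z+x)-U(z)\ge\psi(z)\,x-\frac{x^2}{|z|+\sigma}.$$
Moving weight $a$ from $l$ to $k$ changes the swing by $x=\frac an(Y_k-Y_l)$, and $x^2\le4a^2/n^2$. Also $\mathbb E[Y_j\psi(Z_H)]=y_j-\operatorname{conf}_j$. Therefore $\mathbb E\,U$ increases by at least
$$\frac an\Bigl((y_k-\operatorname{conf}_k)-(y_l-\operatorname{conf}_l)-\frac{4a}n\,\mathbb E\frac1{|Z_H|+\sigma}\Bigr).$$
The term $-W_2/(2n^2)$ changes by exactly $\frac an\cdot\frac{w_l-w_k-a}{n}$. The sum of the two expressions is the right side of (1). ∎

**Lemma 3 (Comparison with any benchmark).** *Run Algorithm 1 with (2), and let $H,H^*,W,L,\Lambda$ be as in Lemma 1. Then*
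$$\mathbb E\bigl[\psi(Z_H)\,(Z_{H^*}-e)\bigr]\le\sigma,\qquad\text{where}\quad e=\frac{9\xi(L+1)}\sigma+\frac{10\,W(1+\Lambda/\xi)}{n\sigma}.$$

*Proof.* The left side of Lemma 1(b) equals
$$\mathbb E[\psi(Z_H)(Z_{H^*}-Z_H)]-\frac1{n^2}\sum_j(w_j^*-w_j)w_j.$$
By (3) and $\sum_jw_j^*w_j\le Wn$, this is at least $\mathbb E[\psi(Z_H)Z_{H^*}]-\sigma-W/n$. Hence
$$\mathbb E[\psi(Z_H)Z_{H^*}]\le\sigma+3\xi(L+1)+\frac Wn+\kappa W\Bigl(1+\frac\Lambda\xi\Bigr).$$
Let $\Psi=\mathbb E\,\psi(Z_H)$. By (3), $1\le3\Psi/\sigma$ and $\kappa\le7\Psi/(n\sigma)$. So the last three terms sum to at most $e\Psi$. ∎

The error in Lemma 3 is proportional to $\Psi$. It therefore acts as a small reduction of the benchmark's swing, even when $e$ is much larger than $\sigma$. This is what permits $\sigma\ll n^{-1/2}$ in part (c) below.

Call a delegation graph *light* if its weights are at most $n^{1-c}/\ln^4n$ and its chains have at most $\ln n$ edges.

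**Theorem 1 (Safety and efficiency under arbitrary correlation).** *Fix $c\in(0,1)$ and $\beta,\gamma>0$. The following hold for every instance and every run of Algorithm 2. The asymptotic terms depend only on $c$, $\beta$ and $\gamma$.*

*(a) The run makes $O(n\ln^3n)$ moves. Every graph visited is acyclic and has $W_2=O(n^{2-c}\ln n)$.*

*(b) The output has harm $O(n^{-c/3})$. In particular, the mechanism satisfies DNH.*

*(c) If $c>1/2$ and the instance is $\beta$-noisy, then every graph visited has harm $o(1)$, so the final check can be omitted.*

*(d) Suppose that a light graph $H^*$ has $\mathbb P(Z_{H^*}<\gamma)\le1/n$. Then for large $n$ the final check passes, and the output $H$ satisfies*
$$\mathbb E\Bigl[\frac{Z_{H^*}^+}{Z_H^++\sigma}\Bigr]\le1+o(1).$$

*Proof.* We have $F(D)=-1/(2n)$ and $|Z_H|\le2$. So Lemma 1 applies with
$$\Lambda=\sigma\ln(1+2/\sigma)+\frac1{2n}=O(\sigma\ln n).$$
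Every graph visited has $F(H)\ge F(D)$. By the formula for $U$, this implies
$$2\,\mathbb E Z_H^-+\frac{W_2(H)}{2n^2}\le\Lambda.\tag{4}$$

(a) This follows from Lemma 1(a), inequality (4) and $\Lambda/\xi=O(\ln^3n)$.

(b) If the check fails, the harm is zero. If it passes, then (4) and Markov's inequality give
$$\operatorname{harm}(H)\le\mathbb P(Z_H\le0)\le\sigma^{1/3}+\frac\Lambda{2\sqrt\sigma}=O(\sigma^{1/3}).\tag{5}$$

(c) For every $t>0$,
$$\operatorname{harm}(H)\le\mathbb P(0\le S_D\le t)+\mathbb P(Z_H<-t).$$
The first event involves at most $nt/2+1$ values of the direct tally. Given the signal, each value has probability at most $(n\beta(1-\beta))^{-1/2}$, by Fact 2 in the appendix. The second event has probability at most $\Lambda/(2t)$, by (4). Taking $t=n^{-(2c+1)/4}$ gives harm $O(n^{(1-2c)/4}\ln n)=o(1)$.

(d) Let $H$ be the graph before the check. Since $H^*$ is light, Lemma 3 holds with $e=O(1/\ln n)$. Let $A$ be the event $Z_{H^*}\ge\gamma$. On $A$ we have $Z_{H^*}-e\ge(1-e/\gamma)Z_{H^*}$. Off $A$, the integrand in Lemma 3 is at least $-6$ for large $n$. Hence
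$$(1-e/\gamma)\;\mathbb E[\psi(Z_H)Z_{H^*}\mathbf 1_A]\le\sigma+6/n.$$
Divide by $\sigma$, apply (3), and recall that $n\sigma\to\infty$. The contribution of $A$ to the expectation in (d) is then at most $1+o(1)$. The complement of $A$ contributes at most $2/(n\sigma)=o(1)$.

By this bound and Markov's inequality,
$$\mathbb P(Z_H\le\sqrt\sigma)\le\frac1n+(1+o(1))\frac{\sqrt\sigma+\sigma}\gamma=O(\sqrt\sigma).$$
So the check passes for large $n$, and $H$ is the output. ∎

**Corollary 1 (Statewise efficiency).** *Fix $c\in(0,1)$ and $\gamma>0$. Let $H$ be the output of Algorithm 2 on a common-signal instance. Every light $H^*$ with $z_{H^*}(s)\ge\gamma$ for all $s$ satisfies*
$$\mathbb E_s\Bigl[\frac{z_{H^*}(s)}{z_H(s)^++2\sigma^{1/3}}\Bigr]\le1+o(1).\tag{6}$$
*Consequently:*

*(i) For every such $H^*$ and every state $b$ of prior $\pi_b\ge\gamma$, we have $z_H(b)\ge\pi_b\,z_{H^*}(b)-o(1)$.*

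*(ii) For large $n$, no light graph $H^*$ has $z_{H^*}(s)\ge z_H(s)^++\gamma$ for all $s$.*

*(iii) In every state with $\mathbb E[S_D\mid s]+z_H(s)\ge\gamma$, the decision is correct with probability $1-o(1)$.*

*Proof.* Both $H$ and $H^*$ satisfy $\sum_i(w_i-1)^2\le W_2=O(n^2\sigma\ln n)$. Apply Fact 1 conditionally on $s$. For large $n$, each of $Z_H$, $Z_{H^*}$ and $S_H$ lies within $\sigma^{1/3}$ of its conditional mean with probability at least $1-1/n$. This proves (iii), and it shows that Theorem 1(d) applies with $\gamma/2$.

Given $s$, with probability $1-o(1)$ we have both
$$Z_{H^*}\ge(1-o(1))\,z_{H^*}(s)\qquad\text{and}\qquad Z_H^++\sigma\le z_H(s)^++2\sigma^{1/3}.$$
This turns Theorem 1(d) into (6).

For (i), keep only the term $s=b$ in (6). It gives $z_H(b)^+\ge\pi_bz_{H^*}(b)-o(1)$, and the right side is positive for large $n$. A graph as in (ii) would make every ratio in (6) at least $1+\gamma/2-o(1)$, because $z_H\le2$. ∎

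With one state, part (i) says that the mechanism asymptotically matches the mean competence of the best light delegation.

**Corollary 2 (Positive gain).** *Algorithm 2 has gain $1-o(1)$ on the instances $G_n$ of Section 3.1.*

*Proof.* Let $H^*$ make every tail delegate. Corollary 1(i) with one state gives $\mathbb E S_H\ge\mathbb E S_{H^*}-o(1)=0.05-o(1)$. Now apply part (iii). ∎

**Remark 1 (Finite data).** Valid labels only require each advantage to within $\xi/2$. It is enough to know each $y_j$ to within $\xi/8$ and to use $O((\sigma\xi)^{-2}\ln n)$ fresh ballots per move. By Hoeffding's inequality and a union bound, all labels are then valid with probability at least $1-1/n$. Similarly, the proof above tolerates an error of $\sigma^{1/3}/2$ in the final check. Polynomially many ballots therefore suffice.

### 3.4 Delegating to the outvoted

Define the *outvoted mechanism* by replacing $Z_H$ with $S_H$ in Definition 2. It runs Algorithm 1 with $\sigma=1/\ln n$ and $\xi=1/\ln^3n$, and it has no final check. Conformity is now a smoothed measure of how often a voter is on the winning side.

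**Theorem 2 (A jury theorem without independence).** *Fix $\gamma\in(0,1]$ and consider any instance. Suppose that some delegation graph $H^*$, with weights at most $n/\ln^5n$ and chains of at most $\ln n$ edges, has $\mathbb P(S_{H^*}<\gamma)\le\delta$. Then every output $H$ of the outvoted mechanism satisfies*
$$P_H\ge1-\frac{3\delta}\gamma-o(1).$$
*If all voters have the same average competence, the mechanism needs no competence information.*

*Proof.* The proofs of Lemmas 2 and 3 use only two facts about the swing: $|Z_H|\le2$, and $Z_H-S_H$ does not depend on $H$. Both lemmas therefore hold with margins in place of swings. Now $F\le1$ and $F(D)\ge-5/2$, so we may take $\Lambda=4$. This gives
$$\mathbb E[\psi(S_H)(S_{H^*}-e)]\le\sigma,\qquad e=O(1/\ln n).$$
Let $A$ be the event $S_{H^*}\ge\gamma$. Since $0<\psi<2$,
$$(\gamma-e)\,\mathbb E[\psi(S_H)\mathbf 1_A]\le\sigma+2(1+e)\delta.$$
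Because $\psi>1$ on negative numbers,
$$\mathbb P(S_H<0)\le\delta+\mathbb E[\psi(S_H)\mathbf 1_A]\le\frac{3\delta}\gamma+o(1).$$
Finally, an advantage depends on the scores only through the difference of two of them. So equal values $y_j$ cancel. ∎

**Example.** Three quarters of the voters copy one source that is correct with probability $0.6$. The others are independent with competence $0.6$. Each copier knows one independent voter, and each independent voter is known to three copiers. Direct voting succeeds with probability $0.6$, and nobody is more competent than anybody else. By Theorem 2, the outvoted mechanism succeeds with probability tending to one.

## 4 Trading locality for optimality

Algorithm 2 needs accurate averages, and it seeks improvement in all states. The best delegation may instead give up a surplus in one state to win another. A central mechanism can find such trades, and it can work with coarser information.

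We use the normalised notation
$$\langle x,x'\rangle=\frac1n\sum_ix_ix'_i,\qquad\|x\|_2^2=\langle x,x\rangle,\qquad\|x\|_1=\frac1n\sum_i|x_i|.$$
Distances are measured in $\|\cdot\|_1$.

The mechanism receives a polytope $C\subseteq[-1,1]^n$ that contains $y$, given by linear inequalities. Exact averages correspond to $C=\{y\}$. *Approval labels* with margin $\alpha$ state, for each edge $(i,j)$, whether $\bar p_j\ge\bar p_i+\alpha$. They give the constraint $x_j-x_i\ge2\alpha$ on each approved edge and $x_j-x_i\le2\alpha$ on each other edge.

**Definition 3 (Benchmark and blind mass).** Let $\mathrm{OPT}_{\varepsilon,W}$ be the maximum of $\mathbb P(S_H\ge\varepsilon)$ over delegation graphs with weights at most $W$. The blind mass at resolution $\eta$ is
$$\mathrm{bl}_\eta=\max\Bigl\{\mathbb E\,\phi(Y)\;:\;\phi:\{-1,1\}^n\to[0,1],\ \operatorname{dist}\bigl(y-2\,\mathbb E[\phi(Y)Y],\,C\bigr)\le\eta\Bigr\}.$$

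To interpret this, reverse the correct answer with probability $\phi(Y)$. No ballot changes, and the vector of averages becomes $y-2\,\mathbb E[\phi(Y)Y]$.

### 4.1 The certified-gain mechanism

Given $\varepsilon,\eta\in(0,1)$ and an integer $W\ge1$, set
$$\delta=\frac\varepsilon8,\qquad\zeta=\frac{\delta\varepsilon^2}4,\qquad\xi=\frac\zeta{6W},\qquad\rho=\frac{\zeta\xi}{38W}.$$
Let $\chi(x)=\min\{1,2x^+/\varepsilon\}$. For a graph $H$ with weights $w$, define
$$f_H(x)=\chi(\langle w,x\rangle)-\mathbf 1\Bigl[\sum_ix_i\ge0\Bigr].$$
Then $|f_H|\le1$ and $\mathbb E f_H(Y)\le P_H-P_D$.

> **Algorithm 3: Certified-gain delegation**
>
> *Input:* the graph, the polytope $C$, and ballots $B_1,\dots,B_N$.
>
> 1. For each $v\in\{-1,0,1\}^N$, define
> $$F_v(w)=-\frac1N\sum_{k:\,v_k\ne0}\bigl((\varepsilon-v_k\langle w,B_k\rangle)^+\bigr)^2-\rho\|w\|_2^2.$$
> Run Algorithm 1 with $r_j=n\,\partial F_v/\partial w_j$ and $\kappa=4/n+2\rho$. Call the result a candidate $H_v$.
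> 2. Let $\mathcal T$ be the set of $t\in[-1,1]^N$ with $\operatorname{dist}(\frac1N\sum_kt_kB_k,\,C)\le\eta/2$. If it is empty, output $D$.
> 3. For each candidate compute $\Gamma(H)=\min_{t\in\mathcal T}\Gamma(H,t)$, where
> $$\Gamma(H,t)=\frac1N\sum_k\Bigl(\frac{1+t_k}2f_H(B_k)+\frac{1-t_k}2f_H(-B_k)\Bigr).$$
> 4. Output a candidate with the largest $\Gamma(H)$ if this value is positive. Otherwise output $D$.

**Theorem 3 (Near-optimality up to the blind mass).** *There are $N$ and $n_0$, both polynomial in $W$, $1/\varepsilon$ and $1/\eta$, with the following property. For every instance with $n\ge n_0$ voters and every polytope $C\ni y$, Algorithm 3 satisfies*
$$P_M\ge\max\bigl\{P_D,\ \mathrm{OPT}_{\varepsilon,W}-2\,\mathrm{bl}_\eta\bigr\}-\varepsilon.$$
*For fixed $W$, $\varepsilon$ and $\eta$, it runs in polynomial time.*

*Proof.* Take $n_0=\lceil4/\rho\rceil$. Write $B_k=T_kY^k$, let $\hat{\mathbb E}$ denote the average over $Y^1,\dots,Y^N$, and put $\hat y=\hat{\mathbb E}Y$. Let $H^*$, with weights $w^*$, attain $\mathrm{OPT}=\mathrm{OPT}_{\varepsilon,W}$.

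*Step 1: some candidate imitates $H^*$.* The function $((\varepsilon-x)^+)^2$ has a $2$-Lipschitz derivative. Moving weight $a$ changes each $\langle w,B_k\rangle$ by at most $2a/n$. So the second-order loss in $F_v$ is at most $4a^2/n^2+2\rho a^2/n=\kappa a^2/n$, and $F_v$ is compatible.

We have $F_v\le0$ and $F_v(D)\ge-5$, so Lemma 1 applies with $\Lambda=5$. In particular, every candidate has $\|w\|_2\le R:=\sqrt{5/\rho}$. Each run makes at most $5n/\xi$ moves, and each $\Gamma(H)$ is the value of a linear programme. This gives the running time.

Consider the vector $v$ with $v_k=T_k$ when $\langle w^*,Y^k\rangle\ge\varepsilon$, and $v_k=0$ otherwise. Then $F_v(w^*)\ge-\rho W$. Let $w$ be the weights of $H_v$. The function $F_v$ is concave, and the chains of $H^*$ have at most $W-1$ edges. So Lemma 1(b) gives
$$-F_v(w)\le\rho W+3\xi W+3\rho W\Bigl(1+\frac5\xi\Bigr)\le3\xi W+\frac{19\rho W}\xi=\zeta.$$
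Hence at most a fraction $4\zeta/\varepsilon^2=\delta$ of the indices $k$ have both $v_k\ne0$ and $\langle w,Y^k\rangle<\varepsilon/2$. Therefore
$$\hat{\mathbb E}\,\chi(S_{H_v})\ge\hat{\mathbb E}\,\mathbf 1[S_{H^*}\ge\varepsilon]-\delta.\tag{7}$$

*Step 2: a dual certificate.* The blind mass is the value of a feasible, bounded linear programme. Dualise the equation $y-2\,\mathbb E[\phi Y]=x+x'$, where $x\in C$ and $\|x'\|_1\le\eta$. Strong duality gives a vector $\lambda$ with
$$\mathrm{bl}_\eta=\mathbb E\,(1-2\langle\lambda,Y\rangle)^++\max_{x\in C}\langle\lambda,y-x\rangle+\eta\|\lambda\|_\infty.\tag{8}$$
All three terms are nonnegative, because $y\in C$. So $\|\lambda\|_\infty\le1/\eta$.

*Step 3: sampling.* Consider the following conditions.

- $\|\hat y-y\|_1\le\eta/2$.
- The sample means of $(1-2\langle\lambda,Y\rangle)^+$, of $\mathbf 1[S_D\ge0]$ and of $\mathbf 1[S_{H^*}\ge\varepsilon]$ are within $\delta$ of their expectations.
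- $\hat{\mathbb E}\chi(\langle w,Y\rangle)\le\mathbb E\chi(\langle w,Y\rangle)+\delta$ for all $w$ with $\|w\|_2\le R$.

The expected deviations are at most $1/\sqrt N$, $3/(\eta\sqrt N)$ and, by Fact 3, $4R/(\varepsilon\sqrt N)$ respectively. By Markov's inequality, a polynomial $N$ makes all the conditions hold with probability at least $1-\delta$. Assume that they hold. Then $T=(T_1,\dots,T_N)$ lies in $\mathcal T$, and every candidate satisfies
$$P_H-P_D\ge\Gamma(H,T)-2\delta\ge\Gamma(H)-2\delta.\tag{9}$$

*Step 4: every $t\in\mathcal T$ is close to $T$.* Put $\phi_k=(1-t_kT_k)/2\in[0,1]$, so that $t_kB_k=(1-2\phi_k)Y^k$. For each $k$,
$$\phi_k\le(1-2\langle\lambda,Y^k\rangle)^++2\phi_k\langle\lambda,Y^k\rangle.$$
The average of the last term over $k$ is $\langle\lambda,\hat y-\frac1N\sum_kt_kB_k\rangle$. Now $\hat y$ is within $\eta/2$ of $y$, and $\frac1N\sum_kt_kB_k$ is within $\eta/2$ of $C$. So this average is at most the sum of the last two terms of (8). It follows that
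$$\frac1N\sum_k\phi_k\le\mathrm{bl}_\eta+\delta.$$

*Step 5: conclusion.* We can rewrite
$$\Gamma(H,t)=\frac1N\sum_k\bigl((1-\phi_k)f_H(Y^k)+\phi_kf_H(-Y^k)\bigr).$$
By Step 4, $\Gamma(H)\ge\Gamma(H,T)-2\,\mathrm{bl}_\eta-2\delta$. By (7) and Step 3, $\Gamma(H_v,T)\ge\mathrm{OPT}-P_D-3\delta$. Together with (9), this shows that the output has gain at least
$$\max\{0,\ \mathrm{OPT}-P_D-2\,\mathrm{bl}_\eta\}-7\delta.$$
Failure of the conditions in Step 3 costs at most a further $\delta$, and $8\delta=\varepsilon$. ∎

Letting $\varepsilon$ tend to zero slowly with $n$ gives a polynomial-time mechanism that satisfies DNH.

### 4.2 When the blind mass is small

**Proposition 2 (Exact averages).** *Let $C=\{y\}$ and $\gamma>0$. Suppose that some delegation graph $H$ with weights at most $W$ has $\mathbb P(Z_H<\gamma)\le\delta$ or $\mathbb P(S_H<\gamma)\le\delta$. Then*
$$\mathrm{bl}_\eta\le\delta+\frac{W(\delta+\eta/2)}\gamma.$$

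*Proof.* In both cases the random variable has the form $\langle\lambda,Y\rangle$ with $\|\lambda\|_\infty\le W$. A feasible $\phi$ has $\|\mathbb E[\phi Y]\|_1\le\eta/2$. Hence
$$W\eta/2\ge\mathbb E[\phi\,\langle\lambda,Y\rangle]\ge\gamma(\mathbb E\phi-\delta)-W\delta.\qquad∎$$

So one bounded-weight delegation that improves all states by a constant is enough for Algorithm 3 to compete with every bounded-weight delegation with margin, including those that sacrifice some states.

The next result replaces exact averages by one bit per edge. Fix a prior $\pi$ on $m$ states, a number $\beta\in[0,1/2)$ and a margin $\alpha\in(0,1-2\beta)$. Fix also a distribution $\mathcal D$ whose support is $[\beta,1-\beta]^m$. In a *random electorate*, the graph is chosen first, and each voter's vector of statewise competences is then drawn independently from $\mathcal D$.

**Corollary 3 (Approval labels suffice in random electorates).** *For all $\varepsilon$ and $W$ there is $\eta>0$, depending also on $\pi$, $\alpha$ and $\mathcal D$, with the following property. Give Algorithm 3 the approval labels of the average competences. For every sequence of awareness graphs, with probability tending to one over the competences,*
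$$P_M\ge\mathrm{OPT}_{\varepsilon,W}-3\varepsilon.$$

*Proof.* Let $\nu=\varepsilon/(2W)$. Suppose first that the graph has no matching of at least $\nu n$ edges. A delegation graph with weights at most $W$ then has fewer than $\nu n$ nontrivial trees, and hence fewer than $W\nu n$ delegators. So $|Z_H|\le\varepsilon$ and $\mathrm{OPT}_{\varepsilon,W}\le P_D$, and Theorem 3 gives the claim.

Otherwise fix such a matching. It suffices to show that $\mathrm{bl}_\eta\le\varepsilon$ with probability tending to one.

Let $u_i^b=\mathbb E[Y_i\mid s=b]$, so that $y_i=\pi\cdot u_i$. For a feasible $\phi$, put $\pi'_b=\pi_b(1-2\,\mathbb E[\phi\mid s=b])$. Then $\sum_b|\pi_b-\pi'_b|=2\,\mathbb E\phi$, and
$$y_i-2\,\mathbb E[\phi Y_i]=\pi'\cdot u_i-2\,\mathbb E[\phi\,(Y_i-u_i^s)].$$
The variables $Y_i-u_i^s$ are orthogonal and have norm at most one. By Bessel's inequality, $\sum_i\bigl(\mathbb E[\phi\,(Y_i-u_i^s)]\bigr)^2\le1$. So the vector $x'=(\pi'\cdot u_i)_i$ is within $\eta+2/\sqrt n$ of $C$.

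For $d\in\mathbb R^m$, define
$$\ell(\pi',d)=\begin{cases}(2\alpha-\pi'\cdot d)^+&\text{if }\pi\cdot d\ge2\alpha,\\(\pi'\cdot d-2\alpha)^+&\text{otherwise.}\end{cases}$$
For every $x\in C$ and every edge $(i,j)$, we have $|x_i-x_i'|+|x_j-x_j'|\ge\ell(\pi',u_j-u_i)$. Hence $\operatorname{dist}(x',C)$ is at least $\nu$ times the average of $\ell(\pi',u_j-u_i)$ over the matching.

The differences $d=u_j-u_i$ on the matching are i.i.d. Their support is a cube that contains $(2\alpha,\dots,2\alpha)$ in its interior. The hyperplane $\pi\cdot d=2\alpha$ passes through this point and misses the origin. So its intersection with the interior of the cube spans $\mathbb R^m$. If $\pi'\ne\pi$, this intersection therefore contains a point with $\pi'\cdot d\ne2\alpha$. Near that point, on one side of the hyperplane, $\ell(\pi',\cdot)$ is positive on an open set. Thus $\mathbb E\,\ell(\pi',d)>0$.

The function $\ell$ is Lipschitz in $\pi'$. So $\mathbb E\,\ell(\pi',d)\ge\ell_0$ for some $\ell_0>0$ on the compact set
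$$\Bigl\{\pi'\in[-1,1]^m:\sum_b|\pi_b-\pi_b'|\ge2\varepsilon\Bigr\}.$$
By the law of large numbers on a finite net, with probability tending to one the average over the matching is at least $\ell_0/2$ throughout this set. Take $\eta=\nu\ell_0/4$. For large $n$, no feasible $\phi$ can then have $\mathbb E\phi\ge\varepsilon$. ∎

### 4.3 The factor two is optimal

**Proposition 3 (Lower bound).** *For every $\delta\in(0,1/4)$ there is a sequence of three-state instances of growing size such that, with $C=\{y\}$ and for large $n$,*
$$\mathrm{OPT}_{\delta/4,\,2}\ge1-\delta\qquad\text{and}\qquad\mathrm{bl}_\eta\le\tfrac12+\delta+3\eta.$$
*Yet every DNH mechanism that sees the graph, the exact averages and any number of ballots has $P_M\le\delta$ on these instances for large $n$.*

*Proof.* Take groups $I,J,K$ of the same odd size. Then $n$ is odd and there are no ties. The only edges form a perfect matching from $I$ to $J$. Let $p=1/(2-\delta)$, and let $x$ be the fraction of $I$ that delegates. The instance $G$ has the following states.

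| State | Prior | Means on $(I,J,K)$ | $3\,\mathbb E[S_H\mid s]$ |
|---|---|---|---|
| 1 | $p$ | $(-\delta,\ \delta,\ -\delta)$ | $\delta(2x-1)$ |
| 2 | $\delta p$ | $(1,\ -1,\ 1)$ | $1-2x$ |
| 3 | $(1-2\delta)p$ | $(-1,\ \frac12,\ -\frac12)$ | $\frac32x-1$ |

Taking $x=1$ proves the bound on $\mathrm{OPT}$.

For the blind mass, consider $\frac3n\sum_{i\in I\cup J}Y_i$. It concentrates at $0$ in states 1 and 2, and at $-1/2$ in state 3. For a feasible $\phi$, its product with $\phi$ has expectation at most $3\eta/2$ in absolute value. So $\mathbb E[\phi\mathbf 1_{s=3}]\le3\eta+o(1)$. States 1 and 2 have total prior $(1+\delta)p<1/2+\delta$, which gives the bound.

Let $G'$ be obtained by negating the means in states 1 and 2. It has the same averages and the same distribution of ballots as $G$. So the mechanism behaves identically on both.

Fix an output, and let $A_b$ be its success probability in state $b$ of $G$. Put
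$$Q=\delta(1-A_2)+(1-2\delta)A_3.$$
The gain on $G'$ is $p(Q-A_1)+o(1)$. The gain on $G$ is at most $p(Q+A_1)+o(1)$.

We claim that $Q\le(1-\delta)A_1+o(1)$, uniformly in $x$.

- If $x<1/2$, then $A_2=1$ and $A_3=o(1)$, so $Q=o(1)$.
- If $1/2<x\le0.6$, then $Q=\delta+o(1)$, while $A_1\ge1/2-o(1)$ by the Berry–Esseen theorem.
- If $x>0.6$, then $Q\le1-\delta$ and $A_1=1-o(1)$.

So the gain on $G'$ is at most $-p\delta A_1+o(1)$, and DNH forces $\mathbb E A_1\to0$. Therefore $P_M(G)\le P_D(G)+o(1)=\delta p+o(1)$, which is below $\delta$ for large $n$. ∎

As $\delta,\eta\to0$, the loss against $\mathrm{OPT}$ tends to $1$, while the bound on the blind mass tends to $1/2$.

## 5 Discussion

**The swing as evidence.** When the final check of Algorithm 2 passes, inequality (5) says that delegation moves the tally towards the truth with probability $1-o(1)$. This includes issues on which the delegated majority is still wrong. An electorate that records both tallies could then read the correct answer from their difference. The effect resembles the surprisingly popular rule [PSM17], with the direct tally in the role of the prediction.

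**Scope of the assumptions.** Past ballots must be sincere, must record all voters, and must follow the same distribution as the coming issue. A voter who wants weight could try to lower her conformity by misreporting, and we do not analyse this. Our efficiency statements restrict the weights and chains of the benchmark. The safety guarantee of Theorem 1(b) involves no benchmark.

## 6 Conclusion

Under correlation, following average competence alone is unsafe. Accurate averages combined with unlabelled ballots, however, support do-no-harm and positive gain over all graphs and all joint distributions. The resulting mechanism keeps weights dispersed, avoids cycles and balances signal states that it never observes. With central coordination, the remaining loss against bounded-weight delegations with margin is at most twice the blind mass plus $\varepsilon$, and the factor two is optimal.

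Three questions remain open. Can the moves of Algorithm 2 be made in polylogarithmically many parallel rounds? Can its benchmark include all delegations with weights $o(n)$, whatever their chain lengths? Can conformity be measured in a way that makes sincere ballots an equilibrium?

## Appendix A: Standard bounds

**Fact 1 (Hoeffding).** For independent $Y_i\in\{-1,1\}$, real numbers $\lambda_i$ and $t>0$,
$$\mathbb P\Bigl(\Bigl|\sum_i\lambda_i(Y_i-\mathbb EY_i)\Bigr|>t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2\sum_i\lambda_i^2}\Bigr).$$

**Fact 2 (Anti-concentration).** A sum of independent Bernoulli variables with total variance $v>0$ takes any given value with probability at most $v^{-1/2}$.

*Proof.* For $|t|\le\pi$, its characteristic function has modulus at most $\exp(-2v\sin^2(t/2))\le\exp(-2vt^2/\pi^2)$. Fourier inversion bounds each point probability by $\sqrt{\pi/(8v)}$. ∎

**Fact 3 (Uniform convergence; [SB14, Chapter 26]).** Let $\chi$ be $K$-Lipschitz. Let $Y^1,\dots,Y^N$ be i.i.d. copies of a random vector $Y$ of norm at most one in a Euclidean space. Then
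$$\mathbb E\sup_{\|w\|_2\le R}\Bigl(\frac1N\sum_k\chi(\langle w,Y^k\rangle)-\mathbb E\,\chi(\langle w,Y\rangle)\Bigr)\le\frac{2KR}{\sqrt N}.$$
The supremum is nonnegative, as the choice $w=0$ shows, so Markov's inequality applies to it.
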